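# Basis selection for array factorization beyond the square-root bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioned basis array factorization compresses an $N$th-order array by keeping a prescribed number of vectors from a fixed orthonormal basis in each direction. Its error was shown to be at most 3 times the optimum for third-order arrays, and a standard argument gives $\sqrt N$ in general. We present randomized algorithms that go below $\sqrt N$ while keeping the ranks exact.

Suppose that all ranks are at most $M$, or that the optimal squared error is at least a $1/M$ fraction of the total energy, where $M$ is sufficiently large. In time polynomial in the array size and $M$, we approximate the optimal squared error within a factor
$$O\!\left(\frac{N}{\ln M}\,\ln\Big(1+\frac{M\ln M}{N}\Big)\right).$$
For fixed $N$, the factor for the unsquared error is $\sqrt N\,\big(1-(1+o(1))\ln\ln M/\ln M\big)$.

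Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we prove matching lower bounds under the condition on the optimal error. They match in order of magnitude for every $N$, in the leading constant outside the window $N=\Theta(M\ln M)$, and in the leading term of the gain over $N$ for every $N$.

**Keywords:** array factorization, basis selection, semidefinite programming, small-set expansion

## 1. Introduction

Recordings of animal motion form arrays indexed by body position, time and behavior. A compact description of such an array is most useful when its basis functions have a physical meaning. Gong et al. (2016) obtained snake robot gaits in this way with conditioned basis array factorization (CBAF), which fixes a basis in each direction and retains the vectors of highest energy. They named the underlying selection problem low rank optimal reconstruction (LROR). They proved that it is NP-hard, and that CBAF is a factor-3 approximation for third-order arrays.

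The usual analysis of higher order singular value decomposition (HOSVD) improves this factor to $\sqrt3$, or $\sqrt N$ for order $N$. This is the best earlier polynomial-time guarantee we know for LROR. The loss arises because each direction is treated alone. An optimal selection may discard nearly the same entries in all $N$ directions, whereas CBAF may discard $N$ disjoint sets of entries.

Our approach couples the directions by rounding a semidefinite program with shared randomness. The guarantees depend on a sufficiently large parameter $M$ that bounds either the ranks or the ratio of total energy to optimal squared error. Every instance has such a parameter. As $M$ grows, the factor for the squared error becomes:

| Order of the array | Squared factor |
|---|---|
| $N$ fixed | $N\big(1-(2+o(1))\ln\ln M/\ln M\big)$ |
| $N=M^a$, $0<a<1$ | $(1-a+o(1))N$ |
| $N=M$ | $(1+o(1))N\ln\ln N/\ln N$ |
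| $N/(M\ln M)\to\infty$ | $(1+o(1))M$ |

The upper bound in the last row is elementary. The third row improves on both elementary bounds, $N$ and $M+1$, by an unbounded factor. Under the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, every row is optimal for instances whose optimal squared error is at least $1/M$ of the energy.

## 2. Correlated basis selection

### 2.1. Array factorization and related problems

The factor $\sqrt N$ for HOSVD follows from De Lathauwer et al. (2000), and Fahrbach and Ghadiri (2025) showed that it is attained. With fixed bases, the task is to choose a prescribed number of vertices from each part of an $N$-partite hypergraph so that the hyperedges they touch have little weight. Gandhi and Kortsarz (2015) studied graph problems of this kind and connected the factor 2 to small-set expansion. Manurangsi (2019) gave a parameterized approximation scheme for the graph case.

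Our random sets are a form of the Gaussian separators of Chlamtac et al. (2006). Bansal et al. (2011) combined these with spreading constraints for small-set expansion, and Ghoshal and Louis (2023) studied Gaussian rounding on hyperedges. A gain of the form $\ln\ln/\ln$ appears in Halperin's (2002) vertex cover algorithm. LROR requires us to meet $N$ cardinality constraints exactly and to follow the dependence on $N$ sharply.

Our reduction uses the permuted and partly erased tuples of Raghavendra and Steurer (2010) and Raghavendra et al. (2012); see also Ghoshal and Lee (2022). Its analysis combines the Hessian computation of Neeman (2014) with the coordinate-by-coordinate method of De et al. (2013).

### 2.2. Mathematical preliminaries

Let $\mathcal A\in\mathbb R^{I_1\times\cdots\times I_N}$ be nonzero, and let $c_e$ be its coefficients in the given orthonormal bases. Write $V_k$ for the indices in direction $k$, with the sets $V_k$ disjoint. An entry $e$ contains one index from each $V_k$. Its weight is $w_e=c_e^2/\|\mathcal A\|^2$, and the energy of an index $v$ is $w_v=\sum_{e\ni v}w_e$.

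**Definition.** The *loss* of a set of indices is the total weight of the entries that meet it. Given ranks $1\le R_k\le I_k$, LROR asks us to discard $d_k=I_k-R_k$ indices in each direction with minimum loss. We denote this minimum by $\delta$. An algorithm achieves *squared factor* $\rho$ if its loss is at most $\rho\delta$ with probability at least $2/3$.

By orthonormality, the loss is the squared reconstruction error divided by $\|\mathcal A\|^2$. It suffices to discard at least $d_k$ indices, since restoring an index never increases the loss.

**Definition.** For an integer $M$, an instance is *$M$-bounded* if $\delta\ge1/M$ or $\max_kR_k\le M$.

Let $F_k$ be the $d_k$ indices of least energy in $V_k$. These are the indices that CBAF discards. Let $\tau_k$ be their largest energy, with $\tau_k=0$ if $d_k=0$. Distinct indices in one direction share no entries. Hence, on an $M$-bounded instance,
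$$\sum_{v\in F_k}w_v\le\delta,\qquad R_k\tau_k\le\min\{1,R_k\delta\}\le M\delta.\tag{1}$$
The first inequality holds on every instance and gives CBAF the squared factor $N$.

Let $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ be the standard normal density, distribution function and tail. The function $\bar\Phi(s)\exp(s^2/2)$ decreases on $[0,\infty)$ from the value $1/2$. Also, $\varphi(s)/(2s)\le\bar\Phi(s)\le\varphi(s)/s$ for $s\ge1$.

**Theorem 2.1** (Slepian, 1962). *For jointly Gaussian standard normals, $\Pr[G_k\le t_k\text{ for all }k]$ does not decrease when the correlations are increased.*

**Theorem 2.2** (Gebelein, 1941). *If jointly Gaussian standard normals $G,G'$ have correlation $\rho\ge0$, then $\operatorname{Cov}(f(G),f(G'))\le\rho\operatorname{Var}f(G)$ for every square-integrable $f$.*

For a regular graph, let $P$ be the random walk operator, with inner products taken under the uniform probability measure.

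**Definition.** The *Small-Set Expansion Hypothesis* (SSEH; Raghavendra and Steurer, 2010) asserts that for every $\eta>0$ there is $\zeta>0$ for which the following cases are NP-hard to distinguish.

- Yes: some vertex set $S$ of density $\zeta$ has $\langle1_S,P1_S\rangle\ge(1-\eta)\zeta$.
- No: every vertex set $S$ of density $\zeta$ has $\langle1_S,P1_S\rangle\le\eta\zeta$.

### 2.3. Approximation guarantees

Throughout, $L=\ln M$. Define
$$\sigma=\begin{cases}2\ln(NL),&N\le L,\\ \big(\sqrt{\ln N}+\sqrt{\ln L}\big)^2,&N>L,\end{cases}\qquad
\gamma=\min\Big\{1,\frac\sigma L\Big\},\qquad
\Lambda=\frac NL\ln\Big(1+\frac{ML}N\Big).$$

**Theorem 2.3.** *For every $\kappa\in(0,1)$ there are $M_0$ and $C_0$ with the following property. For all $M\ge M_0$ and $N\ge2$, a randomized algorithm achieves each of these squared factors on $M$-bounded instances:*

1. *$N\big(1-(1-\kappa)\gamma\big)$;*
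2. *$(1+\kappa)\Lambda$, provided $N\le ML/C_0$ or $N\ge C_0ML$;*
3. *$c_1\Lambda$, where $c_1$ is an absolute constant.*

*Its expected running time is polynomial in $I_1\cdots I_N$ and $M$.*

**Theorem 2.4.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\kappa\in(0,1)$ there are $M_0$ and $C_0$ with the following property. For fixed $M\ge M_0$ and $N\ge2$, no randomized polynomial-time algorithm achieves any of these squared factors on all instances with $\delta\ge1/M$:*

1. *$N\big(1-(1+\kappa)\gamma\big)$;*
2. *$(1-\kappa)\Lambda$, provided $N\le ML/C_0$ or $N\ge C_0ML$;*
3. *$c_2\Lambda$, where $c_2>0$ is an absolute constant.*

Both theorems are proved in Appendix B. Taking $M=\max\{M_0,R_1,\dots,R_N\}$ gives a polynomial-time guarantee strictly below $\sqrt N$ on every input. For third-order arrays with largest rank $R\to\infty$, the factor is
$$\sqrt3\,\Big(1-(1-o(1))\frac{\ln\ln R}{\ln R}\Big).$$

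### 2.4. Selection with a semidefinite relaxation

Assign a vector $y_v$ to each index and a vector $y_e$ to each entry. Put $x_v=\|y_v\|^2$ and $z_e=\|y_e\|^2$. The relaxation minimizes $\sum_ew_ez_e$ subject to $z_e\le1$, to $\langle y_u,y_v\rangle\ge0$ for all indices $u,v$, and to
$$\langle y_e,y_v\rangle=x_v,\qquad\langle y_u,y_v\rangle\ge x_u+x_v-z_e\qquad(u,v\in e).\tag{2}$$
A *count constraint* $(W,n)$, for a set $W$ of indices, adds the conditions
$$\sum_{u\in W}x_u=n,\qquad\sum_{u\in W}\langle y_u,y_v\rangle=nx_v\quad\text{for every index }v.\tag{3}$$
A discarded set with the prescribed counts gives a feasible solution whose value is its loss: use the indicators of discarded indices and lost entries. Cauchy–Schwarz gives $x_v\le z_e$ for $v\in e$.

**Definition.** Fix a threshold $t>0$ and put $\alpha=\bar\Phi(t)$. Draw a standard Gaussian vector $g$ and an independent uniform $r\in(0,1]$. For nonzero vectors write $G_v=\langle g,y_v\rangle/\|y_v\|$, and define $G_e$ likewise. A *piece* is the random set
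$$\{v:\ r\le x_v<2r,\ G_v>t\}.$$

A piece contains $v$ with probability $\alpha x_v/2$. We draw $T=2K/\alpha$ independent pieces at a time, so $v$ occurs $Kx_v$ times on average. Each value of $K$ below is increased by less than 1, if necessary, to make $T$ an integer.

The first algorithm gives part 1 of Theorem 2.3.

**Algorithm 1.** Set $t^2=(2+\kappa)L$ and $K=(\ln L)^2$. For every integer vector $(m_k)$ with $0\le m_k\le d_k$, perform the following steps, and return the best selection found.

1. Solve the relaxation with count constraints $(V_k,d_k)$ and $(V_k\setminus F_k,m_k)$. Skip this vector if the relaxation is infeasible.
2. Draw $T$ pieces. Call direction $k$ *major* if $m_k>R_k/(ML^2)$. If $k$ is major and a piece contains more than $17m_k/\kappa$ indices of $V_k\setminus F_k$, *trim* the piece by removing all its indices in $V_k$.
3. If $x_v\le1/2$, let $Y_v$ be $1/K$ times the number of pieces containing $v$ after trimming. Otherwise let $Y_v=x_v$. Put $X_v=\theta_v\min\{1,Y_v\}$, where $\theta_v=1$ on $\bigcup_kF_k$ and $\theta_v=1-\kappa/2$ elsewhere.
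4. If $\sum_{v\in V_k}X_v<d_k$, raise coordinates in $F_k$, keeping them at most 1, until the sum is $d_k$. Call the result $X'$.
5. Consider the function $\ell(X')=\sum_ew_e\big(1-\prod_{v\in e}(1-X'_v)\big)$, which is affine in each direction. For $k=1,\dots,N$ in turn, replace the coordinates in $V_k$ by the indicator of the $d_k$ indices with the smallest coefficients. Discard these indices.

The second algorithm is designed for large $N$.

**Algorithm 2.** Set $\alpha=1/(ML)$, $K=8/\kappa^3$ and $D=\emptyset$. The *demand* in direction $k$ is $\max\{0,d_k-|D\cap V_k|\}$.

1. Let $n_k$ be the current demands. Solve the relaxation with count constraints $(V_k\setminus D,n_k)$.
2. Put $W_k=\{v\in V_k\setminus D:x_v\le\kappa/K\}$ and $m_k=\sum_{v\in W_k}x_v$. Add all other indices to $D$. A direction with $n_k>\alpha R_k$ is *spread* if $m_k\ge n_k/2$, and *concentrated* otherwise.
3. If more than $N/L$ directions are concentrated, return to step 1.
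4. In each direction that is not spread, meet the remaining demand from $F_k$.
5. Draw independent sets $U_1,U_2,\dots$, each a union of $T$ pieces and shared by all directions. In each spread direction, take the first $j$ with $|U_j\cap W_k|\ge(1-2\kappa)Km_k$. Meet the remaining demand with a uniformly random subset of $U_j\cap W_k$.

### 2.5. A small array: An example

CBAF itself gains nothing from $M$-boundedness, as the array of Fahrbach and Ghadiri (2025) shows. Take $N\ge3$, identity bases, $I_k=3$ and $R_k=2$. Place the value $\sqrt{1+\eta}$ at $(1,\dots,1)$. Place the value 1 at each of the $N$ positions with one coordinate equal to 2 and the others equal to 3.

CBAF discards index 2 in every direction and has squared error $N$. Discarding index 1 instead gives $1+\eta$. The instance is $M$-bounded for every $M\ge2$, so the guarantees of Theorem 2.3 require a different algorithm.

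## 3. Conclusions and future work

Sharing randomness between directions improves the factor $\sqrt N$ for basis selection without enlarging any rank. Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and for large $M$, the best squared factor on instances with $\delta\ge1/M$ is $\Theta(\Lambda)$. Its distance from $N$ is $(1+o(1))N\gamma$. Under the same assumptions, no constant below $\sqrt N$ works on all arrays of a fixed order $N$.

The leading constant for $N=\Theta(M\ln M)$ remains open. Our hard instances have large ranks, so we do not claim that the dependence on the ranks is optimal. The guarantees are asymptotic, and their value on measured data has yet to be tested.

## Appendix A: Gaussian estimates

In both appendices, $\kappa<1/10$ is fixed and $M$ is sufficiently large in terms of $\kappa$. All $o(1)$ terms are uniform in $N$. It suffices to prove the theorems with an absolute multiple of $\kappa$ in place of $\kappa$.

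Let $G_k=\sqrt{1-\varepsilon}\,Z+\sqrt\varepsilon\,Z_k$ for $k\le n$, where $Z,Z_1,\dots,Z_n$ are independent standard normals. Put
$$H_n(\varepsilon,t)=\Pr[G_1\ne\max_kG_k\mid G_1>t].$$
By symmetry,
$$\Pr[\max_kG_k>t]=n\bar\Phi(t)\big(1-H_n(\varepsilon,t)\big).\tag{4}$$
Given $G_1=s$, the variable $Z_1$ is normal with mean $\sqrt\varepsilon s$ and variance $1-\varepsilon$. Let $Z'$ be a further independent standard normal, and put $\pi(b)=\Pr[\max_{2\le k\le n}Z_k+\sqrt{1-\varepsilon}\,Z'>b]$. Since $\bar\Phi(t+1/t)\le\bar\Phi(t)/2$ for $t>0$,
$$\tfrac12\,\pi\big(\sqrt\varepsilon(t+1/t)\big)\le H_n(\varepsilon,t)\le\pi(\sqrt\varepsilon\,t).\tag{5}$$

**Lemma A.1.** *(a) If $t>0$ and $\varepsilon t^2\ge2\sigma$, then $H_N(\varepsilon,t)\le1/L$.*

*(b) If $n\ge\max\{2,\kappa N\}$, $\varepsilon\le L^{-1/2}$, $t\ge\sqrt L$ and $\varepsilon t^2\le(2-\kappa/2)\sigma$, then $H_n(\varepsilon,t)\ge(\kappa/8)L^{-1+\kappa/10}$.*

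*Proof.* Put $a=b=\sqrt{\ln(NL)}$ if $N\le L$. Otherwise put $a=\sqrt{2\ln N}$ and $b=\sqrt{2\ln L}$. In both cases
$$a+b=\sqrt{2\sigma},\qquad a^2+b^2=2\ln(NL),\qquad b^2\le2\ln L.$$

(a) For $N\le L$, a union bound gives $\pi(a+b)\le N\exp(-\sigma/2)=1/L$. For $N>L$, we have $b\le a$, so Jensen's inequality gives
$$\mathbb E\exp(b\max_kZ_k)\le\big(N\exp(a^2/2)\big)^{b/a}=\exp(ab).$$
Hence $\pi(a+b)\le\exp\big(ab+b^2/2-b(a+b)\big)=1/L$.

(b) Put $\beta=1-\kappa/10$. The assumptions imply $\sqrt\varepsilon(t+1/t)\le\beta\sqrt{1-\varepsilon}\,(a+b)$. Consider the event that $\max_{k\ge2}Z_k>\beta a$ and $Z'>\beta b$. By (5),
$$H_n\ge\tfrac14\min\{1,(n-1)\bar\Phi(\beta a)\}\,\bar\Phi(\beta b).$$
For large $s$ we have $\bar\Phi(\beta s)\ge\exp(-\beta s^2/2)$. Therefore
$$H_n\ge\tfrac14\min\{L^{-\beta},\ \tfrac12\kappa N(NL)^{-\beta}\}\ge\tfrac18\kappa L^{-\beta}.\qquad\square$$

**Lemma A.2.** *Consider a solution of the relaxation and a piece with threshold $t$. Let $\rho_{uv}$ be the correlation of $G_u$ and $G_v$.*

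*(a) If $x_v>0$ and $(W,n)$ is a count constraint, then $\sum_{u\in W:\,x_u>x_v/2}\rho_{uv}\le2n$.*

*(b) If $z_e>0$, $0<q\le1$, $h\ge0$ and $s\le\sqrt q\,t-h\sqrt{1-q}$, then*
$$\Pr[G_v>t\text{ for some }v\in e\text{ with }x_v\ge qz_e]\le\bar\Phi(s)+N\alpha\bar\Phi(h).$$

*Proof.* In (a), each term is at most $2\langle y_u,y_v\rangle/x_v$. Apply (3) and the nonnegativity of the inner products.

In (b), equation (2) gives $G_e=\rho G_v+\sqrt{1-\rho^2}\,Z'$, where $\rho=\sqrt{x_v/z_e}\ge\sqrt q$ and $Z'$ is independent of $G_v$. If $G_v>t$ and $G_e\le s$, then $Z'<-h$. Sum the probabilities of these events over $v$, and add $\Pr[G_e>s]$. $\square$

## Appendix B: Correlated basis selection

### Computational complexity

We use the customary model in which semidefinite programs are solved exactly and Gaussian variables can be sampled. We may assume $I_k\ge2$, since directions of length one play no role. Algorithm 1 solves at most $I_1\cdots I_N$ relaxations. The proof of Lemma B.4 shows that Algorithm 2 solves $O(L^2)$ relaxations, and that each direction uses $O(1)$ sets $U_j$ in expectation. In both algorithms $T=O_\kappa(M^2)$. The exponent of the running time is thus independent of $N$ and $M$.

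### Low rank optimal reconstruction is hard to approximate

**Lemma B.1.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $q,\lambda\in(0,1)$, and define $\mu=q\lambda(1-\lambda)$ and $t$ by $\bar\Phi(t)=\mu$. Let $U$ be the probability that the maximum of $N$ jointly Gaussian standard normals with pairwise correlation $q$ exceeds $t$. On instances with $\delta\ge1/M$, no randomized polynomial-time algorithm achieves a squared factor smaller than*
$$\frac{U}{\lambda+1/(M-2)}.$$

*Proof.* By continuity, we may take $q$ and $\lambda$ rational. Consider an SSEH instance with vertex set $\Omega$ and $\zeta|\Omega|\ge2$. A random set of density $\zeta$ has $\mathbb E\langle1_S,P1_S\rangle\ge\zeta^2/2$. Thus No instances exist only when $\zeta\le2\eta$. In particular, $m=\lfloor\lambda/\zeta\rfloor$ tends to infinity as $\eta\to0$.

*Reduction.* Take a finite set of colors, a fraction $q$ of which are *active*. In each direction, the indices are the $m$-tuples of colored vertices. Let $I$ be their number, and set every rank to $R=I-\lceil\mu I\rceil$.

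The weights are the probabilities in the following experiment. Draw $a\in\Omega^m$ uniformly. Then generate $N$ indices independently as follows.

- Give each position $i$ a uniform color.
- If the color is active, use a random neighbor of $a_i$. Otherwise use a uniform vertex.
- Permute the positions uniformly.

Each index is uniformly distributed. Since $m$ and $N$ are constants, the weights can be computed in polynomial time.

*Completeness.* Let $S$ be the set in the Yes case. Discard every index that contains an actively colored vertex of $S$. The density of these indices is $1-(1-q\zeta)^m$, which exceeds $\mu$ for small $\eta$. An entry is lost only if some $a_i$ lies in $S$ or some random step enters $S$ from outside. The loss is therefore at most $\lambda+N\lambda\eta$.

*Soundness.* We show that in the No case every selection loses at least $U-\xi$, where $\xi>0$ is arbitrary and $\eta$ is sufficiently small.

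Let $\Sigma=\Omega\cup\{\bot\}$, with mass $1-q$ on $\bot$ and the rest uniform. Extend $P$ by letting it fix $\bot$. A word in $\Sigma^m$ determines a random index: give its vertices random active colors, replace each $\bot$ by a random vertex with a random inactive color, and permute. Let $f$ be the probability that this index is retained in a uniformly random direction. Then $f:\Sigma^m\to[0,1]$ is symmetric and $\mathbb Ef\le1-\mu$.

Put $g=P^{\otimes m}f$. Obtain $b^1,\dots,b^N$ from $a$ by independently erasing each coordinate with probability $1-q$. Write $(Eg)(a)=\mathbb E[g(b^1)\mid a]$. By the arithmetic–geometric mean inequality, applied for each $a$, the retained weight is at most
$$\mathbb E\,(Eg)^N=\mathbb E\prod_kg(b^k).\tag{6}$$
Fix a small $\theta\in(0,\mu)$. Let $g_i$ be the conditional expectation of $g$ given its first $i$ coordinates, and let $m'=m-\lceil\theta m\rceil$.

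*Step 1: the last coordinates have little effect.* In one coordinate, $E$ sends a mean-zero function $h$ to $q(h-\mathbb E_\Omega h)$. Hence $\|Eh\|^2\le q\|h\|^2$. In the orthogonal Efron–Stein decomposition $g=\sum_Sg^S$, the images $Eg^S$ are therefore orthogonal and satisfy $\|Eg^S\|^2\le q^{|S|}\|g^S\|^2$.

By symmetry, $\|g^S\|$ depends only on $|S|$. At most a fraction $2\theta j$ of the sets of size $j$ meet the last $\lceil\theta m\rceil$ coordinates. Thus
$$\|E(g-g_{m'})\|^2\le2\theta\max_jjq^j\le\frac{2\theta}{1-q}.$$
Put $\hat g_i=\theta+(1-2\theta)g_i$. Replacing $g$ by $\hat g_{m'}$ changes (6) by at most $N\sqrt{2\theta/(1-q)}+N\theta$.

*Step 2: the increments have small third moments.* Fix $i\le m'$ and the first $i-1$ coordinates. Average $f$ over one step of $P$ from those coordinates. The result is a symmetric $[0,1]$-valued function of at least $\theta m$ variables. Let $h$ be its centered projection onto one variable. Then $g_i-g_{i-1}=Ph$ and $|h|\le1$. The projections onto different variables are orthogonal and have equal norm, so $\|h\|^2\le1/(\theta m)$.

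For $\omega>0$, put $B=\{|h|>\omega\}$ and $B'=\{|Ph|>2\omega\}$. Both sets have measure at most $1/(\theta\omega^2m)$. For large $m$, they avoid $\bot$ and have density $O(\zeta)$ in $\Omega$. Here and below, the implied constants do not depend on $\eta$.

Split $B$ and $B'$ into $O(1)$ blocks of density at most $\zeta/2$. Any two blocks lie in a common set of density $\zeta$, so $\langle1_{B'},P1_B\rangle=O(\eta\zeta)$. Since $|Ph|\le\omega+P1_B$, we have $P1_B>\omega$ on $B'$. Thus $B'$ has measure $O(\eta\zeta)$, and
$$m\,\mathbb E|Ph|^3\le2\omega/\theta+O(\eta).\tag{7}$$
This bound is uniform in the fixed coordinates.

*Step 3: comparison with Gaussians.* Let $\Psi$ be the joint distribution function of $N$ standard normals with pairwise correlation $q$. Define $J(p_1,\dots,p_N)=\Psi(t_1,\dots,t_N)$, where $t_k=\Phi^{-1}(p_k)$. Theorem 2.1 gives $\prod_kp_k\le J(p)$.

Subscripts on $\Psi$ and $J$ denote derivatives. We have
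$$\Psi_k=\varphi(t_k)\Pr[G_j-qG_k\le t_j-qt_k\text{ for all }j\ne k].$$
Hence $\Psi_{jk}\ge0$ for $j\ne k$, and $\Psi_{kk}+t_k\Psi_k=-q\sum_{j\ne k}\Psi_{jk}$. It follows that
$$J_{jk}=\frac{\Psi_{jk}}{\varphi(t_j)\varphi(t_k)}\quad(j\ne k),\qquad
J_{kk}=-\frac{q\sum_{j\ne k}\Psi_{jk}}{\varphi(t_k)^2}.$$

Reveal the tuples $(a_i,b_i^1,\dots,b_i^N)$ in order. The vector $(\hat g_i(b^k))_k$ is a martingale in $[\theta,1-\theta]^N$. Given the past, its increments are mean-zero functions $h_k(b_i^k)$. For $j\ne k$, their covariance is $\langle Eh_j,Eh_k\rangle\le q\|h_j\|\|h_k\|$.

In the Taylor expansion of $J$, the linear term has mean zero. With $s_k=\|h_k\|/\varphi(t_k)$, the mean of the quadratic term is at most
$$\frac q2\sum_{j\ne k}\Psi_{jk}(s_js_k-s_k^2)=-\frac q2\sum_{j<k}\Psi_{jk}(s_j-s_k)^2\le0.$$
The third derivatives of $J$ are bounded on $[\theta,1-\theta]^N$. Summing the remainders with (7) gives
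$$\mathbb E\prod_k\hat g_{m'}(b^k)\le J(\hat g_0,\dots,\hat g_0)+C(N,q,\theta)\big(2\omega/\theta+O(\eta)\big).$$
The function $J$ is increasing and 1-Lipschitz in each argument, so the first term is at most $1-U+N\theta$. Choosing $\theta$, then $\omega$, then $\eta$ sufficiently small proves soundness.

*The condition on $\delta$.* Append $2MR$ new indices in each direction, keeping the ranks unchanged. Put equal weights of total $p=1/(M-2)$ on their diagonal. Any selection retains at most $R$ of these entries. It therefore loses at least $p(1-1/(2M))>(1+p)/M$, which ensures $\delta>1/M$.

The unnormalized optimum is at most $\lambda+N\lambda\eta+p$ in the Yes case and at least $U-\xi$ in the No case. Finally, take identity bases and let the array entries be sufficiently accurate rational approximations to the square roots of the weights. $\square$

*Proof of Theorem 2.4.* We apply Lemma B.1 with three choices of parameters.

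*Part 1.* We may assume $(1+\kappa)\gamma<1$, so that $\gamma=\sigma/L$. Take $\varepsilon=(1+\kappa/2)\gamma$, $q=1-\varepsilon\ge\kappa/4$ and $\lambda=L/M$. Then $t^2=(2+o(1))L$, so $\varepsilon t^2\ge2\sigma$. By (4) and Lemma A.1(a), $U\ge N\mu(1-1/L)$. The bound in Lemma B.1 is therefore at least $N(1-\varepsilon-O(1/L))$. Since $\sigma\ge\ln L$, this exceeds $N(1-(1+\kappa)\gamma)$.

*The range $N\le ML/C_0$.* Put $c=\ln(ML/N)\ge\ln C_0$. Take $q=(1-\kappa)c/L$ and $\lambda=1/(\kappa M)$. Then $\mu\ge1/(ML)$, so $t^2\le2\ln(ML)$. Consequently,
$$q\le1-\kappa/2,\qquad qt^2/2\le(1-\kappa/2)c,\qquad N\mu\le c\exp(-c)/\kappa.$$
Choose $h$ with $\bar\Phi(h)=\kappa$, and put $t'=\sqrt{1-q}\,t-\sqrt q\,h$. Then $t'\ge\sqrt\kappa\,t/2$ and $(t^2-t'^2)/2\le(1-\kappa/2)c+h\sqrt{2c}$. Equation (5) and the tail bounds give
$$H_N(1-q,t)\le\kappa+N\bar\Phi(t')\le\kappa+4\kappa^{-3/2}c\exp\big(-\kappa c/2+h\sqrt{2c}\big)\le2\kappa$$
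when $C_0$ is large. The bound in Lemma B.1 is at least $(1-O(\kappa))Nc/L\ge(1-O(\kappa))\Lambda$.

*The range $N>ML/C_0$.* Take $q=1/L$, $\lambda=\kappa/M$ and the same $h$. Write $G_k=\sqrt q\,Z+\sqrt{1-q}\,Z_k$. Given $Z$, with $Z\ge-h$, the events $G_k>t$ are independent. Each has probability at least $\bar\Phi(t')$, where $t'=(t+h\sqrt q)/\sqrt{1-q}$.

Since $qt^2\le3$, we have $t'^2-t^2=O_\kappa(1)$ and hence $\bar\Phi(t')=\Omega_\kappa(\mu)$. Therefore
$$U\ge(1-\kappa)\big(1-\exp(-\Omega_\kappa(N/(ML)))\big).$$
If $N\ge C_0ML$, Lemma B.1 gives $(1-O(\kappa))M$. Since $\Lambda\le M$, this completes part 2. With $\kappa$ fixed at a small absolute constant, the same estimate gives $\Omega(M)$ throughout this range. Together with the preceding range, this proves part 3. $\square$

### Suboptimality guarantee of Algorithm 1

Consider the iteration in which $m_k$ is the number of indices outside $F_k$ that a fixed optimal selection discards in direction $k$. The relaxation then has value at most $\delta$. We first bound the cost of meeting the ranks exactly.

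**Lemma B.2.** *Given $r$ and given that a piece contains $v$, trimming removes $v$ with probability at most $L^{-2}$. Moreover,*
$$(1-2L^{-2})\theta_vx_v\le\mathbb EX_v\le\theta_vx_v,\qquad
\mathbb E\sum_{v\in V_k}w_vX'_v\le\sum_{v\in V_k}w_vx_v+\frac{5\delta}{L^2}.$$

*Proof.* Let $v\in V_k$, and write $m=m_k$ and $\beta=\kappa/8$. Trimming occurs only if $k$ is major. Every $u$ in the same piece as $v$ has $x_u>x_v/2$. By Lemma A.2(a), at most $16m/\kappa$ such indices in $V_k\setminus F_k$ have $\rho_{uv}\ge\beta$. For the others, considering $G_u+G_v$ gives
$$\Pr[G_u>t\mid G_v>t]\le\frac{\bar\Phi\big(t\sqrt{2/(1+\beta)}\big)}{\bar\Phi(t)}\le\exp\Big(-\frac{t^2(1-\beta)}{2(1+\beta)}\Big)\le\frac1{ML^4}.$$
Their expected number in the piece is at most $R_k/(ML^4)\le m/L^2$. Markov's inequality proves the first claim.

If $x_v\le1/2$, it follows that $(1-L^{-2})x_v\le\mathbb EY_v\le x_v$. Given that one piece contains $v$, the number of other pieces containing it is binomial with mean at most $K/2$. A Chernoff bound gives
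$$\mathbb E[Y_v;\,Y_v>1]\le x_v\exp(-\Omega(K))\le x_v/L^2.$$
This proves the bounds on $\mathbb EX_v$, which are immediate when $x_v>1/2$.

The count constraints give $\sum_{v\in F_k}(1-x_v)=m$. Thus at most $2m$ indices of $F_k$ have $x_v\le1/2$. Also, the sum of $x_v$ over all $v\in V_k$ with $x_v\le1/2$ is at most $2m$.

Step 4 adds mass at a cost of at most $\tau_k$ per unit. The indices of $F_k$ with $x_v>1/2$ already supply mass at least $d_k-2m$. If $k$ is not major, the cost is therefore at most $2m\tau_k\le2\delta/L^2$ by (1).

Now let $k$ be major, and put $S=\sum_{v\in V_k}\theta_vY_v$. This is a constant plus $T$ independent terms in $[0,(17/\kappa+2)m/K]$, whose means sum to at most $2m$. Hence $\operatorname{Var}S\le m^2$. Since $\mathbb ES\le d_k-\kappa m/2$, Bernstein's inequality gives $\Pr[S>d_k]\le\exp(-\Omega_\kappa(K))\le L^{-4}$. Cauchy–Schwarz then gives $\mathbb E(S-d_k)_+\le m/L^2$. The expected mass added is at most
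$$\mathbb E\Big(d_k-\sum_{v\in V_k}X_v\Big)+\mathbb E(S-d_k)_+\le\frac{\kappa m}2+\frac{5m}{L^2}.$$
Finally,
$$m\tau_k\le\sum_{v\in V_k\setminus F_k}w_vx_v\le\sum_ew_ez_e\le\delta.$$
The factors $\theta_v$ therefore save at least the cost $\kappa m\tau_k/2$ of the first term. The second term costs at most $5\delta/L^2$. $\square$

Define the *overlap* at an entry by
$$O_e(X)=\sum_{v\in e}X_v-1+\prod_{v\in e}(1-X_v).$$
It equals $\mathbb E(Q-1)_+$, where $Q$ counts the occurrences among independent events of probabilities $X_v$, $v\in e$. In particular, $O_e$ is nonnegative and nondecreasing. It is also at least $\sum X_uX_v$, summed over any family of disjoint pairs in $e$.

**Lemma B.3.** *With $\varepsilon=(1-\kappa)\gamma$, every entry satisfies*
$$\sum_{v\in e}x_v-\mathbb EO_e(X)\le Nz_e\Big(1-(1-\kappa)\varepsilon+\frac{4K}{L^2}\Big).$$

*Proof.* Write $z=z_e$, and assume $z>0$. Note that $\varepsilon t^2\le(2-\kappa)\sigma$. Choose $C=C(\kappa)$ with $3/C+2\sqrt{2/C}\le\kappa/4$.

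*Case 1: $N\le L^C$.* Here $\varepsilon=O_\kappa(\ln L/L)$. Sort the numbers $1-x_v/z$, $v\in e$, as $b_1\le\dots\le b_N$, and put $n=\max\{2,\lceil\kappa N\rceil\}$. If $b_{n-1}+b_n>2\varepsilon$, then
$$\sum_ib_i\ge(N-n+2)\varepsilon\ge(1-\kappa)N\varepsilon,$$
and the claim follows.

Otherwise, let $\mathcal G$ be the first $n$ indices. For two of them, let $\bar b\le\varepsilon$ be the average of their values $b_i$. By (2), their correlation is at least
$$\frac{1-2\bar b}{1-\bar b}\ge1-\varepsilon',\qquad\text{where }\varepsilon'=\frac{\varepsilon}{1-\varepsilon}.$$
Lemma A.1(b) gives $H:=H_n(\varepsilon',t)\ge(\kappa/8)L^{-1+\kappa/10}$.

With probability $z/4$, a piece has $r\in(z/2,3z/4]$. In that case every $v\in\mathcal G$ satisfies $r\le x_v<2r$. Given such an $r$, the number $Q$ of members of $\mathcal G$ in the piece satisfies
$$\mathbb E(Q-1)_+=n\alpha-\Pr[Q\ge1]\ge n\alpha H$$
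by Theorem 2.1 and (4). Trimming removes at most $n\alpha/L^2\le n\alpha H/2$ members on average. Pair the remaining members in a fixed order. Each piece then yields at least $zn\alpha H/16$ disjoint pairs in expectation.

Consider only the first $\lfloor1/(2\alpha)\rfloor\ge1/(4\alpha)$ pieces. Given one of them, each of its pairs avoids all the other pieces with probability at least $1/2$. The pairs that do so are mutually disjoint, and their expected number is at least $znH/128$. Every index that remains in a piece after trimming has $X_v\ge1/(2K)$. Hence, for large $M$,
$$\mathbb EO_e(X)\ge\frac{znH}{512K^2}\ge\varepsilon Nz.$$

*Case 2: $N>L^C$.* Here $\sigma\le(1+\kappa/4)\ln N$, so $\varepsilon t^2/2\le(1-\kappa/4)\ln N$. Put
$$\mathcal G=\{v\in e:x_v\ge(1-\varepsilon)z\},\qquad h=2\sqrt{\ln L},\qquad s=\sqrt{1-\varepsilon}\,t-h\sqrt\varepsilon.$$
Since $1-\varepsilon\ge\kappa$, we have $s>0$. The tail bounds and the choice of $C$ give
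$$\frac{\bar\Phi(s)}\alpha\le L\exp\big((1-\kappa/4)\ln N+2\sqrt{2\ln N\ln L}\big)\le\frac N{L^2}.$$
A piece can meet $e$ only if $r\le z$. By Lemma A.2(b), some piece meets $\mathcal G$ with probability at most $Tz\cdot2N\alpha/L^2=4KNz/L^2$.

If $z\le1/2$, then $X$ vanishes on $\mathcal G$ outside this event. Thus
$$\mathbb E\Big[1-\prod_{v\in\mathcal G}(1-X_v)\Big]\le\frac{4KNz}{L^2}.$$
The same inequality holds if $z>1/2$, because its right side then exceeds 1.

Lemma B.2 gives $\mathbb EX_v\ge(1-\kappa)x_v\ge\varepsilon x_v$. By monotonicity of the overlap,
$$\mathbb EO_e(X)\ge\varepsilon\sum_{v\in\mathcal G}x_v-\frac{4KNz}{L^2}.$$
Each index of $e$, whether inside or outside $\mathcal G$, thus contributes at most $(1-\varepsilon)z$. $\square$

### Suboptimality guarantee of Algorithm 2

**Lemma B.4.** *If $L^4\le N\le ML/C_0$ and $C_0$ is sufficiently large in terms of $\kappa$, then Algorithm 2 has expected loss at most $(1+O(\kappa))\Lambda\delta$.*

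*Proof.* Every relaxation solved has value at most $\delta$, because a subset of an optimal discarded set meets the current demands.

*Steps 1–4.* An entry containing an index added in step 2 has $z_e>\kappa/K$. Each execution of that step therefore costs at most $K\delta/\kappa$. It leaves demand at most $m_k$ in direction $k$.

If $n_k>0$, the sum of $1-x_v$ over $V_k\setminus D$ in step 1 equals $R_k$. Hence $|W_k|\le2R_k$ and $m_k\le R_k$. Thus all demands are at most $R_k$ after the first execution. A demand is at least halved whenever its direction is concentrated, so each direction is concentrated at most $2+\log_2(1/\alpha)\le2L$ times. There are consequently at most $2L^2+1$ executions.

By (1), step 4 costs at most $\delta$ in each of at most $N/L$ concentrated directions. It costs at most $\alpha R_k\tau_k\le\delta/L$ in each other direction. Since $N\ge L^4$, steps 1–4 cost at most $3N\delta/L$ in total.

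*The size of $U_j\cap W_k$.* Let $k$ be spread. Then $n_k\le2m_k$ and $\alpha|W_k|\le4m_k$. For $v\in W_k$,
$$(1-\kappa)Kx_v\le\Pr[v\in U_j]\le Kx_v.$$
Let $p_{uv}$ be the probability that one piece contains both $u$ and $v$. Theorem 2.2 and Lemma A.2(a) give
$$\sum_{u\in W_k}p_{uv}\le\frac{\alpha x_v}2\big(\alpha|W_k|+2n_k\big)\le4\alpha x_vm_k.$$
The covariance of the events $u\in U_j$ and $v\in U_j$ is
$$(1-p_{uu}-p_{vv}+p_{uv})^T-(1-p_{uu})^T(1-p_{vv})^T\le Tp_{uv}.$$
Hence $\operatorname{Var}|U_j\cap W_k|\le8Km_k^2$. By Chebyshev's inequality, direction $k$ rejects $U_j$ with probability at most $8/(\kappa^2K)\le\kappa$. The sets $U_j$ are independent and the remaining demand is at most $m_k$, so
$$\Pr[v\text{ is discarded from }U_j]\le\frac{\kappa^{j-1}x_v}{1-2\kappa}.\tag{8}$$

*The loss in step 5.* Put $c=\ln(ML/N)$, so that $N\alpha=\exp(-c)$. Choose $h_0=h_0(\kappa)\ge1$ with $6K\sum_{j\ge1}j^2\exp(-j^2h_0^2/2)\le\kappa$. Define
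$$q_j=\frac{(\sqrt{2c}+2jh_0)^2}{t^2}\le j^2q_1.$$
Fix an entry $e$ with $z=z_e>0$. Call $v\in e$ *$j$-high* if $x_v>q_jz$.

Given $r\le z$, every $j$-high index in a piece has $x_v\ge qz$, where $q=\max\{q_j,r/z\}$. Put $h(q)=(\sqrt q\,t-\sqrt{2c})/2$, and apply Lemma A.2(b) with $s=\sqrt{2c}+h(q)$. The piece contains a $j$-high index with conditional probability at most
$$\bar\Phi(s)+N\alpha\bar\Phi(h(q))\le N\alpha\exp(-h(q)^2/2).$$
If $q>1$, there are no such indices and the bound is trivial.

Changing variables from $q$ to $h$ gives
$$\int_{q_j}^\infty\exp(-h(q)^2/2)\,dq=\frac4{t^2}\int_{jh_0}^\infty(\sqrt{2c}+2h)\exp(-h^2/2)\,dh\le2q_j\exp(-j^2h_0^2/2).$$
The inequality uses $jh_0\ge1$ and the fact that $(\sqrt{2c}+2h)/h$ decreases. Integrating over $r$ and summing over the $T$ pieces, we obtain
$$\Pr[U_j\text{ contains a }j\text{-high index}]\le6KNzq_j\exp(-j^2h_0^2/2).$$
Apply (8) to the indices that are not $j$-high. Step 5 then loses $e$ with probability at most
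$$Nz\sum_{j\ge1}q_j\Big(6K\exp(-j^2h_0^2/2)+\frac{\kappa^{j-1}}{1-2\kappa}\Big)\le(1+O(\kappa))Nzq_1.$$

Since $t^2=(2+o(1))L$ and $c\ge\ln C_0$, a large $C_0$ gives $q_1\le(1+\kappa)c/L$ and $3\le\kappa c$. Summing over entries and adding the cost of steps 1–4 bounds the expected loss by $(1+O(\kappa))Nc\delta/L$. Finally, $Nc/L\le\Lambda$. $\square$

*Proof of Theorem 2.3.* Step 5 of Algorithm 1 does not increase $\ell$, because its coefficients in each direction are nonnegative. Also,
$$\ell(X')=\sum_vw_vX'_v-\sum_ew_eO_e(X'),\qquad O_e(X')\ge O_e(X).$$
By Lemmas B.2 and B.3, the expected loss is at most
$$N\delta\Big(1-(1-\kappa)^2\gamma+\frac{4K+5}{L^2}\Big)\le N\delta\big(1-(1-3\kappa)\gamma\big),$$
where we used $\gamma\ge1/L$. This gives part 1 in expectation.

If $N<L^4$, then $N\le(1+o(1))\Lambda$, so CBAF gives part 2. Lemma B.4 covers $L^4\le N\le ML/C_0$.

For larger $N$, we use the squared factor $M+1$. If $\delta\ge1/M$, every selection achieves it. If all ranks are at most $M$, apply standard threshold rounding: solve the relaxation with count constraints $(V_k,d_k)$ and discard each index with $x_v\ge1/(M+1)$. The loss is at most $(M+1)\delta$. Since $\sum_{v\in V_k}(1-x_v)=R_k$, fewer than $R_k(1+1/M)\le R_k+1$ indices remain in direction $k$, so the selection is feasible.

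For $N\ge C_0ML$, we have $M+1\le(1+\kappa)\Lambda$, which completes part 2. For $N\ge ML/C_0$, we have $\Lambda\ge M\ln(1+C_0)/C_0$. Fixing $\kappa$ at a small absolute constant therefore gives part 3.

It remains to pass from expectation to probability. By Markov's inequality, a run has loss at most $1+\kappa/L$ times the expectation with probability $\Omega(\kappa/L)$. The best of $O(L/\kappa)$ independent runs achieves this with probability at least $2/3$. Since $\gamma\ge1/L$, the extra factor is absorbed by rescaling $\kappa$. $\square$
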